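# A Dimension Threshold for Euclidean Embeddings of Laakso Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neiman showed that the $n$-vertex Laakso graph embeds into $\mathbb R^3$ with distortion $O(\sqrt{\log n})$, which is optimal in any dimension. We determine exactly when this bound survives if the two branches of the graph are replaced by $b$ branches. For fixed $b,k\ge2$, the least distortion in $\mathbb R^k$ is $\Theta(\sqrt{\log n})$ if $b<4^{k-1}$, and $\Theta(\sqrt{\log n}\cdot\log\log n)$ if $b=4^{k-1}$. For $b>4^{k-1}$ it is at least a larger power of $\log n$, yet it stays polylogarithmic as long as $2b+2<4^k$. By also varying the length of the basic graph, we obtain exponents arbitrarily close to any number between $\frac12$ and $\frac12+\frac1{k-1}$.

We also construct, for every integer $p\ge1$, a family of metrics of Assouad dimension at most $p$ that requires distortion $\Omega(\log n/\log\log n)$ in $\mathbb R^{2p+1}$.

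## 1 Introduction

This paper asks how few Euclidean dimensions can hold an $n$-point doubling metric with distortion $O(\sqrt{\log n})$. The *distortion* of an injective map is the product of its Lipschitz constant and that of its inverse. We write $D_k(X)$ for the least distortion of a map from $X$ into the Euclidean space $\mathbb R^k$. The *Assouad dimension* of a family of metrics is the infimum of those $s$ for which, uniformly over the family and over $0<r<R$, balls of radius $R$ can be covered by $O((R/r)^s)$ balls of radius $r$. A family is *doubling* if this dimension is finite.

Doubling metrics embed into $\ell_2$ with distortion $O(\sqrt{\log n})$, and the Laakso graph shows that this is tight [Laa02, LP01, GKL03]. In constant dimension one can achieve distortion $O(\log^{1+\theta}n)$ for any fixed $\theta>0$ [ABN08]. By [Fuk26], any dimension larger than three times the Assouad dimension allows distortion polylogarithmic in the aspect ratio. For snowflakes, Assouad's theorem [Ass83] holds in a dimension that stays bounded as the snowflake exponent tends to 1 [NN12]. This can be combined with optimal distortion for Carnot groups [Tao21, Ryo22]; see [NR26, Ryo26] for a general conjecture and recent progress.

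Neiman [Nei16] asked whether constant dimension always allows distortion $O(\sqrt{\log n})$. He proved that three dimensions suffice for the Laakso graph, and suggested that two might. Our concern is how small such a constant can be. There are two classical obstacles, and each can force polynomial distortion. One is volume, when the Assouad dimension exceeds $k$. The other is topology, as for fine nets in a $p$-dimensional complex that does not embed into $\mathbb R^{2p}$ [Mat90].

**Question 1.** *If $k$ is large enough to avoid these two obstacles, does a doubling family embed into $\mathbb R^k$ with distortion $O(\sqrt{\log n})$?*

We show that the answer is negative, already for Laakso graphs with more branches. We are not aware of an earlier lower bound above $\sqrt{\log n}$ in this regime.

**Laakso Graphs:** Fix integers $L\ge4$ and $b\ge2$. Let $G_1$ be a path of $L$ edges whose second and third edges are replaced by $b$ parallel paths of two edges each. The graph $G_m$ is obtained by substituting $G_1$ for every edge of $G_{m-1}$. For $L=4$ and $b=2$ this is the Laakso graph, and for $L=4$ and general $b$ it is the multi-branching version studied in [OR17]. These graphs are series-parallel. Put
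$$s=\log_L(2b+L-2),\qquad \beta=\log_L b .$$
Then $s$ is the Assouad dimension of the family, while $\beta<s$ is the dimension of its largest cross-sections. It is $\beta$ that decides whether distortion $O(\sqrt{\log n})$ is possible.

**Theorem 1.** *Fix $L\ge4$, $b\ge2$ and $k\ge2$, and let $n=|V(G_m)|$. The following hold as $m\to\infty$, with constants depending on $L,b,k$.*

1. *If $\beta<k-1$, then $D_k(G_m)=\Theta(\sqrt{\log n})$.*
2. *If $\beta=k-1$, then $D_k(G_m)=\Theta(\sqrt{\log n}\cdot\log\log n)$.*
3. *If $\beta>k-1$, then*
$$D_k(G_m)=\Omega\left(\frac{(\log n)^{\frac{\beta}{k-1}-\frac12}}{(\log\log n)^{\frac{\beta}{k-1}-1}}\right).$$
*If in addition $s<k$, then $D_k(G_m)=O\big((\log n)^{\frac{s}{k-1}-\frac12}\big)$.*

We prove the lower bounds in Section 3 and the upper bounds in Section 4.

For $L=4$, distortion $O(\sqrt{\log n})$ is thus possible in the plane exactly when $b\le3$, which confirms the suggestion of [Nei16]. It is possible in $\mathbb R^3$ exactly when $b\le15$. Polylogarithmic distortion remains possible up to $b=6$ and $b=30$, respectively.

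The third part does not determine the exponent for an individual pair $L,b$. However, $s-\beta\le\log_L3$ whenever $b\ge L$, so the two exponents meet as $L$ grows. Taking $b=\lfloor L^{(k-1)(\gamma+1/2)}\rfloor$ with $L$ large gives the following.

**Corollary.** *For every $k\ge2$, $\gamma\in(\frac12,\frac12+\frac1{k-1})$ and $\alpha>0$, there are $L,b$ with $s<k$ such that $(\log n)^{\gamma-\alpha}\le D_k(G_m)\le(\log n)^{\gamma+\alpha}$ for all large $m$.*

**Metrics of Smaller Dimension:** The graphs of Theorem 1 that are hard for $\mathbb R^3$ have dimension above 2. Outside the series-parallel class, dimension 1 is already enough. More generally, although every $p$-dimensional complex embeds into $\mathbb R^{2p+1}$, that many dimensions do not give distortion $O(\sqrt{\log n})$.

**Theorem 2.** *For every integer $p\ge1$ there is an infinite family of bounded degree graphs, of Assouad dimension at most $p$, whose $n$-vertex members satisfy $D_{2p+1}=\Omega(\log n/\log\log n)$. The constants depend only on $p$.*

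This is proved in Section 5. We do not claim a matching upper bound for this family.

**Techniques:** Both lower bounds start from the most stretched edge, as in [Laa02, LP01, NR03, GKL03]. After $m$ levels of recursion, some copy of the graph has all its geodesics stretched nearly straight, with slack about $1/m$. The classical proofs conclude that points of this copy move only about $1/\sqrt m$ *away from* its axis. We use that they move only about $1/m$ *along* the axis. A cross-section must therefore fit essentially into $\mathbb R^{k-1}$. There we apply the Brunn–Minkowski inequality or, following [Mat90], the van Kampen–Flores theorem.

The embedding takes from [Nei16] the idea that an orthogonal displacement of size $1/\sqrt m$ costs a factor of only $1+O(1/m)$ per level. This is enough when $\beta<k-1$. Otherwise some copies run out of room. Inside those we slide the strands lengthwise, so that their wide parts no longer line up. Sliding changes lengths by a constant factor, and a potential function shows that these changes need not accumulate.

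## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max\{x,0\}$ and $[b]=\{1,\dots,b\}$. An *$r$-net* is a maximal set whose pairwise distances exceed $r$. The letters $c,C$ and the asymptotic notation hide positive constants that depend only on $L,b,k$ (in Section 5, on $p$), unless stated otherwise. We assume throughout that $m$ is large. In Sections 3 and 4 we let
$$q=k-1,\qquad \rho=b^{1/q}/L=L^{\beta/q-1},$$
and identify $\mathbb R^k$ with $\mathbb R\times\mathbb R^q$.

The graph $G_0$ is an edge of length 1 between a left terminal $a$ and a right terminal $a'$. Substitutions respect left and right, the edges of $G_i$ have length $L^{-i}$, and $d$ is the shortest path metric. For $i\le m$, the graph $G_m$ arises from $G_i$ by replacing each edge $e$ with a scaled $G_{m-i}$, called the *copy of $e$*. These copies, and the set $V(G_i)$, are contained isometrically in $G_m$. Note that $\log n=\Theta(m)$.

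The *height* of a vertex is $h(v)=d(a,v)=1-d(v,a')$. A path is *monotone* if the height increases along it.

The $b$ parallel paths in any of the substituted graphs $G_1$, together with their later refinements, form a *diamond*. A diamond has two ends and $b$ numbered *branches*. Two diamonds are either edge-disjoint, or one lies in a branch of the other. Two distinct edges of $G_i$ either lie on a common monotone path, or lie in different branches of a unique diamond.

Since the terminals have degree 1, all degrees are at most $b+1$. Hence a ball of radius $L^{-j}$ meets the copies of only $O(1)$ edges of $G_j$. As $G_1$ has $L^s$ edges, the family has Assouad dimension $s>1$, and in $G_i$
$$|B(v,r)|\le C(1+rL^i)^s. \tag{1}$$

## 3 Lower Bound for the Laakso Graphs

Let $f:V(G_m)\to\mathbb R^k$ satisfy $d(u,v)/t\le\|f(u)-f(v)\|\le d(u,v)$ for all $u,v$. Put $\kappa=(\beta/q-1)_+$ and $\nu=1/(2\kappa+2)$. We may assume $t\le m^{\kappa+1}$, since otherwise the lower bounds of Theorem 1 hold.

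### 3.1 A Nearly Straight Copy

Let $S_j\in[1/t,1]$ be the maximum of $L^j\|f(u)-f(v)\|$ over the edges $\{u,v\}$ of $G_j$. Choose $0\le j\le m$ maximizing $S_j^\nu-2j/m$, and put $S=S_j$. The maximum is positive, so $j<m/2$.

Let $M=\lfloor m^{1/4}\rfloor$. Since $S^{-\nu}\le\sqrt m$, for $0\le l\le M$ we have
$$S_{j+l}\le S\,(1+2lS^{-\nu}/m)^{1/\nu}\le S(1+l\eta),\qquad\text{where }\eta=C_1S^{-\nu}/m$$
for a suitable constant $C_1\ge1$. In particular $1/m\le\eta\le C_1/\sqrt m$ and $M\eta\le1$.

Restrict $f$ to the first $M$ levels of the copy of an edge attaining $S$. After rescaling and a rigid motion, we obtain $F=(g,\varphi):V(G_M)\to\mathbb R\times\mathbb R^q$ with $F(a)=(0,0)$ and $F(a')=(1,0)$, such that
$$\frac{d(u,v)}{tS}\le\|F(u)-F(v)\|\le(1+l\eta)\,d(u,v)\qquad\text{for }u,v\in V(G_l),\ l\le M. \tag{2}$$

**Claim 1.** *If $l\le M$ and $v\in V(G_l)$, then $|g(v)-h(v)|\le l\eta$ and $\|\varphi(v)\|\le C\sqrt\eta$.*

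*Proof.* By (2), $g(v)\le(1+l\eta)h(v)$ and $1-g(v)\le(1+l\eta)(1-h(v))$. This gives the first assertion.

Let $\{u,v\}$ be an edge of $G_l$ with $h(u)<h(v)$. Write $A=\|F(v)-F(u)\|$ and $B=g(v)-g(u)$. Then $A\le(1+l\eta)L^{-l}$ and $B\ge L^{-l}-2l\eta$, so
$$\|\varphi(v)-\varphi(u)\|^2=(A-B)(A+B)\le3l\eta\cdot4L^{-l}.$$
Every vertex of $G_l$ is at most $L$ edges away from $V(G_{l-1})$, and $\varphi$ vanishes on $V(G_0)$. Hence $\|\varphi(v)\|\le\sum_{l\ge1}L\sqrt{12l\eta L^{-l}}\le C\sqrt\eta$. ☐

### 3.2 Packing a Cross-Section

Let $i$ be the largest integer with $(i+1)\eta\le L^{-i-2}$. Then
$$i=\Theta(\log m),\qquad L^i\ge c/(\eta\log m). \tag{3}$$
Put $\tau=1/(4LtS)$.

**Claim 2.** *There are vertices $v_\omega\in V(G_M)$, for $\omega\in[b]^i$, such that $\|\varphi(v_\omega)-\varphi(v_{\omega'})\|\ge2\tau L^{-l}$ whenever $\omega$ and $\omega'$ first differ in position $l$.*

*Proof.* We assign an edge $e_\pi$ of $G_l$ to each word $\pi\in[b]^l$. The empty word gets the edge of $G_0$. For $r\in[b]$, the edge $e_{\pi r}$ is the left edge of branch $r$ in the graph $G_1$ that replaces $e_\pi$.

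Let $h^*=1/(L-1)$. The left endpoint of $e_\pi$ has height $h^*-L^{-l}/(L-1)$. So the heights of its two endpoints lie on opposite sides of $h^*$, at distance more than $L^{-l-1}$ from it.

Fix $\omega\in[b]^i$. By Claim 1 and the choice of $i$, the values of $g$ at the endpoints of $e_{\omega1}$ also lie on opposite sides of $h^*$. Along an edge of $G_M$ the function $g$ changes by at most $2L^{-M}$. So the copy of $e_{\omega1}$ contains a vertex $v_\omega$ with $|g(v_\omega)-h^*|\le2L^{-M}$.

Suppose $\omega,\omega'$ first differ in position $l$. Then $v_\omega$ lies in the outermost diamond of the copy of $e_{\omega_1\cdots\omega_l}$, while $v_{\omega'}$ lies outside this copy. Thus $d(v_\omega,v_{\omega'})\ge L^{-l-1}$, and (2) gives
$$\|\varphi(v_\omega)-\varphi(v_{\omega'})\|\ge4\tau L^{-l}-4L^{-M}\ge2\tau L^{-l}.$$
The last step holds because $L^i/\tau=m^{O(1)}$. ☐

**Lemma 3.** $\ \tau\sum_{l=0}^{i-1}\rho^l\le C\sqrt\eta$.

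*Proof.* For a bounded open set $A\subset\mathbb R^q$, let $\operatorname{rad}(A)$ be the radius of a ball of the same volume. The Brunn–Minkowski inequality states that $\operatorname{rad}(A+B)\ge\operatorname{rad}(A)+\operatorname{rad}(B)$ for nonempty $A,B$.

For $\pi\in[b]^l$ with $l\le i$, let $A_\pi$ be the union of the open balls of radius $\tau L^{-l}$ around the points $\varphi(v_\omega)$ for which $\omega$ extends $\pi$. Put $r_l=L^l\min_{\pi\in[b]^l}\operatorname{rad}(A_\pi)$, so that $r_i=\tau$.

For $l<i$, the sets $A_{\pi1},\dots,A_{\pi b}$ are disjoint by Claim 2. The set $A_\pi$ is the sum of their union and a ball of radius $\tau(L^{-l}-L^{-l-1})$. Therefore $r_l\ge\rho r_{l+1}+(1-1/L)\tau$, that is,
$$r_l-\tau\ge\rho\,(r_{l+1}-\tau)+(\rho-1/L)\,\tau .$$
Since $\rho>1/L$, we get $r_0-\tau\ge c\tau\sum_{l<i}\rho^l$. On the other hand, $r_0\le\tau+C\sqrt\eta$ by Claim 1. ☐

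Substituting the values of $\tau$ and $\eta$ in Lemma 3,
$$t\ge c\sqrt m\cdot S^{\nu/2-1}\sum_{l=0}^{i-1}\rho^l .$$
As $S\le1$, this is always $\Omega(\sqrt m)$. If $\rho=1$ it is $\Omega(\sqrt m\log m)$ by (3). If $\rho>1$, then $\rho=L^\kappa$, and (3) gives
$$t\ge c\sqrt m\,(m/\log m)^\kappa\,S^{\nu(\kappa+1/2)-1}\ge c\sqrt m\,(m/\log m)^\kappa .$$
This proves the lower bounds in Theorem 1.

## 4 Embedding the Laakso Graphs

Throughout this section $s<k$, which is automatic when $\beta\le q$. Let $W=1/\sqrt m$. The embedding will have distortion $O(1/\epsilon)$, where $\epsilon=\epsilon(m)$ is chosen in Section 4.4 and satisfies
$$\epsilon\le W,\qquad W^3=o(\epsilon). \tag{4}$$

### 4.1 Construction

Let $P=\prod_{r=0}^{q-1}[-b^{r/q},b^{r/q}]$, a box containing the unit ball of $\mathbb R^q$. Cutting its longest side into $b$ equal parts tiles it by boxes $p_r+b^{-1/q}P'$, $r\in[b]$, where $P'$ is obtained from $P$ by permuting the coordinates.

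For a closed interval $J$ and $x\in J$, let $\delta_J(x)$ be the distance from $x$ to the nearer endpoint. We embed each $G_j$ into a tube with pointed ends. A map $F=(F_1,F_2):V(G_j)\to[0,\sigma]\times\mathbb R^q$ is *$\Lambda$-good, of length $\sigma$ and width $w$*, if $F(a)=(0,0)$, $F(a')=(\sigma,0)$, and for all vertices $u,v$:

- **(G1)** $F_2(v)\in\min\{w,\,W\delta_{[0,\sigma]}(F_1(v))\}\cdot P$;
- **(G2)** $F_1(v)\ge d(a,v)/\Lambda$ and $\sigma-F_1(v)\ge d(v,a')/\Lambda$;
- **(G3)** $c_0\epsilon\, d(u,v)/\Lambda\le\|F(u)-F(v)\|\le5\Lambda\, d(u,v)$.

Here $\Lambda\ge1$, and $c_0\le1$ is a small constant. The graph $G_0$ has a 1-good map of any length in $[1,5]$ and any width.

Good maps are combined according to a *layout* of $G_i$. A layout of length $\sigma$ and width $w$ consists of the following data.

- A function $g:V(G_i)\to[0,\sigma]$ with $g(a)=0$ and $g(a')=\sigma$, increasing along monotone paths. Each edge $e$ and each diamond $\Delta$ then spans an interval, denoted $J_e$ and $J_\Delta$. We require $|J_e|=\sigma_eL^{-i}$ with $\sigma_e\in[1,5]$.
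- For every edge $e$, a width $w_e>0$, a box $P_e\in\{P,P'\}$ and a $C^2$ curve $\gamma_e:J_e\to\mathbb R^q$. The curves of edges sharing a vertex $v$ must agree at $g(v)$.

For $x\in J_e$, define the radius and the cross-section of $e$ by
$$r_e(x)=\min\{w_eL^{-i},\,W\delta_{J_e}(x)\},\qquad Q_e(x)=\gamma_e(x)+r_e(x)P_e .$$
We require the following, for some constant $K$.

- **(L1)** $\|\gamma_e'\|\le KW$ and $\|\gamma_e''\|\le KW^2/w_e$.
- **(L2)** If $e,e'$ lie in different branches of $\Delta$ and $x\in J_e\cap J_{e'}$, then $Q_e(x)$ and $Q_{e'}(x)$ are at distance at least $\epsilon\,\delta_{J_\Delta}(x)/K$.
- **(L3)** $Q_e(x)\subseteq wP$ for all $x\in J_e$. Moreover, either $\gamma_e=0$ and $P_e=P$, or $W\delta_{[0,\sigma]}\ge w$ on $J_e$.

Suppose that for every edge $e$ we have a $\Lambda$-good map of $G_j$ of length $\sigma_e$ and width $w_e$. Scale it by $L^{-i}$, translate it to lie over $J_e$, and permute the coordinates if $P_e=P'$. This places each vertex $v$ of the copy of $e$ at a point $(x_v,y_v)$ of the convex set
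$$R_e=\{(x,y):x\in J_e,\ y\in r_e(x)P_e\}.$$
Now bend $R_e$ along $\gamma_e$, by setting
$$F(v)=\Psi_e(x_v,y_v),\qquad \Psi_e(x,y)=\big(x-\langle\gamma_e'(x),y\rangle,\ y+\gamma_e(x)\big).$$
At the endpoints of $e$ we have $y_v=0$, so $F$ is well defined on $V(G_{i+j})$.

### 4.2 Analysis

**Lemma 4.** *Fix $i$ and $K$, and let $c_0$ be small enough in terms of them. For large $m$, the map $F$ is $(1+CW^2)\Lambda$-good, of length $\sigma$ and width $w$. Here $C$ may depend on $i$ and $K$, but not on $j$ or $\Lambda$.*

*Proof.* Constants in this proof may depend on $i$ and $K$, but not on $c_0$. For $v$ in the copy of $e$ we have $F_2(v)\in Q_e(x_v)$, and by (L1),
$$|F_1(v)-x_v|\le CW^2\delta_{J_e}(x_v). \tag{5}$$
In particular $F_1(v)\in J_e$. Each of the two alternatives in (L3) now gives (G1). The first and last edges must satisfy the first alternative, so the terminals are mapped correctly.

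Let $u\in V(G_i)$ lie on a monotone path through $e$. Since all $\sigma_{e'}\ge1$, condition (G2) for the map of $e$ and (5) give
$$|x_v-g(u)|\ge d(u,v)/\Lambda,\qquad |F_1(v)-g(u)|\ge(1-CW^2)\,d(u,v)/\Lambda. \tag{6}$$
Taking $u=a$ and $u=a'$ proves (G2).

*Expansion.* The derivative of $\Psi_e$ is $I+A+E$, where $A$ is antisymmetric with norm $\|\gamma_e'(x)\|\le KW$, and the only nonzero entry of $E$ is $-\langle\gamma_e''(x),y\rangle=O(W^2)$. Hence for all $z\in\mathbb R^k$,
$$\|D\Psi_e\,z\|\le(1+CW^2)\|z\|,\qquad\langle D\Psi_e\,z,z\rangle\ge(1-CW^2)\|z\|^2 .$$
Integrating along segments of $R_e$, we see that $\Psi_e$ changes distances by a factor $1\pm CW^2$. This proves (G3) for two vertices in the same copy. Every edge of $G_{i+j}$ lies in a copy, so the upper bound in (G3) follows for all pairs.

*Contraction.* Let $v,v'$ lie in the copies of distinct edges $e,e'$. If $e,e'$ lie on a common monotone path, apply (6) to $v$ and to $v'$, with a vertex $u$ between the two edges. This gives $|F_1(v)-F_1(v')|\ge(1-CW^2)d(v,v')/\Lambda$, which is enough.

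Otherwise $e,e'$ lie in different branches of a diamond $\Delta$. Put
$$\delta=\delta_{J_\Delta}(x_v),\qquad X=|x_v-x_{v'}|,\qquad Z=\|F(v)-F(v')\|.$$
Walking through the end of $\Delta$ whose $g$-value is nearer to $x_v$, we get from (6) that
$$d(v,v')\le\Lambda(2\delta+X).$$
By (5), $Z\ge X-CW^2(2\delta+X)$, and so
$$X\le2Z+CW^2\delta. \tag{7}$$

Extend $e'$ to a monotone path across its branch, and let $e''$ be an edge of this path with $x_v\in J_{e''}$. Along the path, the cross-section is a $CW$-Lipschitz function of $x$ in the Hausdorff distance. (At each vertex it is a single point, so a change of box does no harm.) Thus $F_2(v')$ is within $CWX$ of $Q_{e''}(x_v)$. By (L2) and (7),
$$\epsilon\delta/K\le Z+CWX\le2Z+CW^3\delta .$$
By (4) this gives $\delta\le CZ/\epsilon$, and then $X\le CZ/\epsilon$ by (7). Hence $Z\ge c\epsilon\,d(v,v')/\Lambda$, and it suffices that $c_0\le c$. ☐

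### 4.3 Two Layouts

Both layouts open their diamonds with the same cutoff function. Given $i$, a width $w\le W$, and an interval $J$ with $2L^{-i}\le|J|\le5$, let
$$\chi_J(x)=1-\big(1-2bL^iW\delta_J(x)/w\big)_+^3\qquad(x\in J).$$
This function vanishes at the ends of $J$. It equals 1 near the midpoint, so it is $C^2$. It can only increase when $J$ is enlarged. Its first two derivatives are $O(W/w)$ and $O(W^2/w^2)$, with constants depending on $i$. Finally,
$$1\ge\chi_J\ge\min\{1,\,2bL^iW\delta_J/w\}\ge\delta_J/5. \tag{8}$$
We abbreviate $\chi_{J_\Delta}$ to $\chi_\Delta$.

The first layout divides the cross-section among the branches.

**Lemma 5.** *Let $2\epsilon\le w\le W/L$ and $\sigma',\sigma''\in[1,5]$. Let $0<w'\le(w-\epsilon)/\rho$ and $0<w''\le Lw$. Then $G_1$ has a layout of length $(2\sigma'+(L-2)\sigma'')/L$ and width $w$, with $K=O(1)$, in which $(\sigma_e,w_e)$ equals $(\sigma',w')$ on the diamond and $(\sigma'',w'')$ elsewhere.*

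*Proof.* The lengths determine $g$. Outside the diamond $\Delta$ take $\gamma_e=0$ and $P_e=P$. On branch $r$ take $\gamma_e=w\chi_\Delta\,p_r$ and $P_e=P'$. Since $w'\le Lw$, (L1) holds.

On the diamond, (8) and $w-\epsilon\ge w/2$ give $r_e\le(w-\epsilon)b^{-1/q}\chi_\Delta$. So for $e$ in branch $r$,
$$Q_e+\epsilon b^{-1/q}\chi_\Delta P'\subseteq w\chi_\Delta\cdot(p_r+b^{-1/q}P').$$
The boxes on the right tile $w\chi_\Delta P$, and $P'$ contains the unit ball. Together with (8), this proves (L2) and the inclusion in (L3). Finally, $W\delta_{[0,\sigma]}\ge W/L\ge w$ on $J_\Delta$. ☐

If $\rho\ge1$, repeated use of Lemma 5 exhausts the width. To recover width, we shift the vertices so that each level set of $g$ crosses roughly $L^{(s-1)i}$ edges of $G_i$, whereas a level set of $h$ may cross $L^{\beta i}$. The proof is a moment estimate of the kind used for randomly translated fractal measures, as in [Fal10].

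**Claim 6.** *Let $0<\alpha<1$, $\sigma\in[1+\alpha,5-\alpha]$ and $i\ge1$. There is $g:V(G_i)\to[0,\sigma]$, with $g(a)=0$ and $g(a')=\sigma$, that increases along every edge by between $(\sigma-\alpha)L^{-i}$ and $(\sigma+\alpha)L^{-i}$, and maps at most $Ci^2L^{(s-1)i}/\alpha$ vertices into any interval of length $L^{-i}$. The constant $C$ does not depend on $\alpha,\sigma,i$.*

*Proof.* For $1\le j\le i$ and $u\in V(G_j)\setminus\{a,a'\}$, let $\psi_{j,u}(v)=(L^{-j}-d(u,v))_+$. Let the $\xi_{j,u}$ be independent and uniform in $[-\frac{\alpha}{2i},\frac\alpha{2i}]$, and put
$$g=\sigma h+\sum_{j,u}\xi_{j,u}\psi_{j,u}.$$
The functions $\psi_{j,u}$ are 1-Lipschitz and vanish at the terminals. On the copy of an edge of $G_j$, at most two of those with index $j$ are nonzero. This gives the required increments.

Fix an interval $I$ of length $L^{-i}$, a set of vertices $U\supseteq\{a,a'\}$ and a vertex $v$. Let $r=d(v,U)$. We claim that
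$$\Pr\big[g(v)\in I\ \big|\ g|_U\big]\le\frac{Ci}{\alpha(1+rL^i)}. \tag{9}$$
This is trivial if $r<2L^{-i}$. Otherwise let $j$ be minimal with $L^{-j}\le r/2$, and choose $u\in V(G_j)$ with $d(u,v)\le L^{-j}/2$. Then $d(u,U)\ge L^{-j}$, so $\psi_{j,u}$ vanishes on $U$, while $\psi_{j,u}(v)\ge r/(4L)$. Conditioning on all variables other than $\xi_{j,u}$ proves (9).

By (1) and $s>1$, we have $\sum_v(1+L^id(u,v))^{-1}\le CL^{(s-1)i}$ for every vertex $u$. So the right side of (9), summed over $v$, is at most $Ci|U|L^{(s-1)i}/\alpha$.

Let $Y_I$ be the number of vertices mapped into $I$. Expand $\mathbb E[Y_I^i]$ as a sum over tuples $(v_1,\dots,v_i)$, and apply this bound for $l=i,\dots,1$ with $v=v_l$ and $U=\{a,a',v_1,\dots,v_{l-1}\}$. We obtain
$$\mathbb E[Y_I^i]\le\big(Ci^2L^{(s-1)i}/\alpha\big)^i .$$
Sum over $5L^i$ intervals covering $[0,\sigma]$, choose an outcome for which the sum is at most its expectation, and take $i$-th roots. Any other interval of length $L^{-i}$ meets at most three of these intervals. ☐

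**Lemma 7.** *For every $0<\alpha<1$ there are $i$ and $K$, independent of $m$, with the following property. If $\sigma\in[1+\alpha,5-\alpha]$ and $\epsilon\le w\le WL^{-i}$, then $G_i$ has a layout of length $\sigma$ and width $w$ in which $|\sigma_e-\sigma|\le\alpha$ and $w_e=2w$ for every edge $e$.*

*Proof.* Take $g$ from Claim 6, with $i$ to be fixed below, and let all $P_e=P$. For each edge choose a smooth $\zeta_e:\mathbb R\to[0,1]$ that equals 1 on $J_e$ and vanishes outside the $L^{-i}$-neighborhood of $J_e$, with first two derivatives bounded in terms of $i$. Since degrees are bounded,
$$\sum_e\zeta_e\le M:=Ci^2L^{(s-1)i}/\alpha .$$

We first stack the edges along a line. For a diamond $\Delta$ containing $e$, let $E(\Delta,e)$ be the set of edges in the branches of $\Delta$ that precede the branch of $e$. For $x\in J_e$ put
$$n_e(x)=\sum_{\Delta\ni e}\chi_\Delta(x)\sum_{e''\in E(\Delta,e)}\zeta_{e''}(x).$$
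No edge $e''$ appears twice, so $0\le n_e\le M$. The functions $n_e$ of the edges at a vertex $v$ agree at $g(v)$. Indeed, a diamond with end $v$ contributes zero there, and any other diamond containing one of these edges contains all of them in a single branch.

Suppose $e'\in E(\Delta,e)$ and $x\in J_e\cap J_{e'}$. We claim that
$$n_e(x)-n_{e'}(x)\ge\chi_\Delta(x). \tag{10}$$
Let $B$ be the branch of $\Delta$ containing $e'$. Diamonds strictly containing $\Delta$ contribute equally to $n_e$ and $n_{e'}$. The diamond $\Delta$ contributes at least $\chi_\Delta\sum_{e''\in B}\zeta_{e''}$ to the difference. The smaller diamonds contribute at most $\chi_\Delta\sum_{e''\in B\setminus\{e'\}}\zeta_{e''}$ to $n_{e'}$, and a nonnegative amount to $n_e$. As $\zeta_{e'}(x)=1$, (10) follows.

Next we fold the line into $\mathbb R^q$. There is a smooth $\Gamma:[0,M]\to\mathbb R^q$ with
$$\Gamma(0)=0,\qquad\|\Gamma\|\le CM^{1/q},\qquad\|\Gamma(z)-\Gamma(z')\|\ge\min\{1,|z-z'|\}.$$
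To obtain it, traverse at unit speed a Hamiltonian path of a cubical grid of side $O(M^{1/q})$. Average with a smooth kernel supported in $[-\frac1{10},\frac1{10}]$, multiply by 7, and translate. If $|z-z'|\le\frac12$, at most one corner is involved, so before the multiplication the distance is at least $|z-z'|/\sqrt2$. Otherwise it is at least $\frac1{2\sqrt2}-\frac15>\frac17$.

Let $R$ be the circumradius of $P$, and set
$$\gamma_e=(4R+1)\,wL^{-i}\,\Gamma(n_e).$$
By (8), $r_e\le2wL^{-i}\chi_\Delta$ for every $\Delta\ni e$. By (10), the cross-sections in (L2) are therefore at distance at least $wL^{-i}\chi_\Delta\ge\epsilon L^{-i}\delta_{J_\Delta}/5$. The chain rule and $w\le W$ give (L1).

All cross-sections lie within $CwL^{-i}M^{1/q}$ of the origin, with $C$ independent of $i$. Since $s-1<q$, we can fix $i$ so that this is at most $w$. The first and last edges lie in no diamond, so they have $\gamma_e=0$. On every other edge $W\delta_{[0,\sigma]}\ge WL^{-i}\ge w$. This proves (L3). ☐

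### 4.4 Proof of the Upper Bounds

Suppose first that $\beta<q$, so $\rho<1$. Take $w=W/L$ and $\epsilon=(1-\rho)w/2$. Lemma 5 applies with $w'=w''=w$ and $\sigma'=\sigma''=1$. After $m$ uses of Lemma 4 we have a $\Lambda$-good map of $G_m$ with $\Lambda=(1+C/m)^m=O(1)$. Its distortion is $O(1/\epsilon)=O(\sqrt m)$.

Now let $\beta\ge q$. We measure width in units of $\epsilon$. A potential $\Phi(z)$ will record how much freedom in length a copy of width $z\epsilon$ must keep in reserve. We need a constant $z_0\ge2$ and a continuous, strictly decreasing $\Phi:[z_0,\infty)\to(0,1]$ such that
$$\frac2L\,\Phi\Big(\frac{z-1}\rho\Big)+\frac{L-2}L\,\Phi(Lz)\le\Phi(z)\qquad\text{for all }z\ge z_1:=\rho z_0+1. \tag{11}$$

- If $\beta=q$, take $z_0=2$ and $\Phi(z)=(2/3)^{z-2}$. The left side of (11) is at most $(\frac34+(\frac23)^9)\Phi(z)$.
- If $\beta>q$, take $\theta=q/(s-q)>q$ and $\Phi(z)=(z_0/z)^\theta$. The left side of (11) is at most
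$$\Big(\frac z{z-1}\Big)^\theta\cdot\frac{2b^{\theta/q}+L-2}{L^{\theta+1}}\cdot\Phi(z).$$
Since $2b^{\theta/q}+L-2<(2b+L-2)^{\theta/q}=L^{\theta+1}$, (11) holds once $z_0$ is large enough.

Define $z_*$ by $\Phi(z_*)=1/m$, and let $\epsilon=W/(Lz_*)$. In the two cases we have, respectively,
$$1/\epsilon=\Theta(\sqrt m\log m)\qquad\text{and}\qquad1/\epsilon=\Theta(m^{1/2+1/\theta})=\Theta(m^{s/q-1/2}).$$
As $\theta>1$, (4) holds in both.

Let $\alpha=\min_{z_0\le z\le z_1}(\Phi(z)-\Phi(2z))\in(0,1)$, and take $i$ from Lemma 7. For large $m$ we have $2z_1\le z_*$ and $z_1\epsilon\le WL^{-i}$. Fix $c_0$ and $C$ so that Lemma 4 applies to both layouts.

**Lemma 8.** *Let $0\le j\le m$, $z\in[z_0,z_*]$ and $|\sigma-3|\le2-\Phi(z)-j/m$. Then $G_j$ has a $(1+C/m)^j$-good map of length $\sigma$ and width $z\epsilon$.*

*Proof.* We use induction on $j$. The case $j=0$ is immediate, so let $j\ge1$.

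Suppose $z<z_1$. Since $\alpha\le\Phi(z)$, Lemma 7 applies. Every edge receives width $2z\epsilon$, and
$$|\sigma_e-3|\le|\sigma-3|+\alpha\le2-\Phi(2z)-j/m .$$
Apply the induction hypothesis with $j'=(j-i)_+$, and then Lemma 4. This gives a good map of $G_{i+j'}$, which we restrict to $V(G_j)$ if $j<i$.

Suppose $z\ge z_1$. Put $z'=(z-1)/\rho$ and $z''=\min\{Lz,z_*\}$, both of which lie in $[z_0,z_*]$. At these widths, the induction hypothesis allows lengths that differ from 3 by up to
$$\mu'=2-\Phi(z')-\frac{j-1}m\ge0,\qquad\mu''=2-\Phi(z'')-\frac{j-1}m\ge0 .$$
By (11) and $\Phi(z'')\le\Phi(Lz)+1/m$,
$$\frac2L\mu'+\frac{L-2}L\mu''\ge2-\Phi(z)-\frac jm\ge|\sigma-3| .$$
Hence there are $\sigma',\sigma''$ with $|\sigma'-3|\le\mu'$, $|\sigma''-3|\le\mu''$ and $(2\sigma'+(L-2)\sigma'')/L=\sigma$. Apply Lemma 5 with $w'=z'\epsilon$ and $w''=z''\epsilon$, and then Lemma 4. ☐

Taking $j=m$, $z=z_*$ and $\sigma=3$ gives an $O(1)$-good map of $G_m$, whose distortion is $O(1/\epsilon)$. This completes the proof of Theorem 1.

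## 5 A Lower Bound in Dimension $2p+1$

We now prove Theorem 2. Let $Z$ be the $p$-skeleton of a regular $(2p+2)$-dimensional simplex with unit edges, equipped with the Euclidean metric. For $p=1$ this is $K_5$. The van Kampen–Flores theorem [Mat03, Theorem 5.1.1] states that every continuous map $Z\to\mathbb R^{2p}$ identifies two points lying in disjoint faces. Such points are at distance at least $c$.

### 5.1 Construction

Let $m=2^i$. Choose nested sets $N_i\subseteq\dots\subseteq N_0$, where $N_l$ is a $2^l$-net of the dilated complex $mZ$. The set $N_i$ is a single point. Since $Z$ is a finite union of $p$-simplices, a Euclidean ball of radius $R$ contains $O((1+R/2^l)^p)$ points of $N_l$.

Form a tree on the disjoint union of the nets, by joining each point of $N_l$, $l<i$, to a nearest point of $N_{l+1}$ with a path of $2^l$ unit edges. We call this a *level $l$ path*. Attach one pendant edge to the root. Take two such trees and identify their copies of $N_0$. Finally, add a unit edge between any two points of $N_0$ at Euclidean distance at most 3.

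The resulting graph $H$ has bounded degree. Its two pendant vertices $a,a'$ are at distance $2m$, and every point of $N_0$ is at distance $m$ from both. Sending each net point to its location in $mZ$, and extending linearly along the paths, defines a 3-Lipschitz map $\pi$ from $H$ to Euclidean space. (The terminals are sent to the root.)

Let $X_0$ be an edge of length 1. Obtain $X_{j+1}$ from $X_j$ by replacing every edge with a scaled copy of $H$, attached at $a$ and $a'$. The edges of $X_j$ have length $\lambda^{-j}$, where $\lambda=2m$. As in Section 2, degrees stay bounded, and earlier vertex sets and copies are contained isometrically. The copy of an edge of $X_j$ has diameter $O(\lambda^{-j})$.

Our family consists of the graphs $X_m$, one for each large power of two $m$. If $n=|V(X_m)|$, then $\log n=\Theta(m\log m)$.

### 5.2 Dimension Bound

**Claim 9.** *For $1\le r\le R$, a ball of radius $R$ in $H$ can be covered by $A(R/r)$ balls of radius $r$, where $A(x)=Cx^p\log(2x)$.*

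*Proof.* We may assume $r<2m$, since $H$ has diameter $2m$. As $\pi$ is 3-Lipschitz, the ball meets $O((1+R/2^l)^p)$ level $l$ paths.

Along a level $l$ path, the distance to $N_0$ increases at unit speed from $2^l-1$ to $2^{l+1}-1$. So the ball meets only $O(1)$ paths with $2^l>R$, each within a subpath of length $2R$. These take $O(R/r)$ balls.

Each of the $O(\log(2R/r))$ levels with $r/2<2^l\le R$ takes $O((R/2^l)^p\cdot2^l/r)=O((R/r)^p)$ balls.

Finally, let $l_0$ be minimal with $2^{l_0}>r/2$. Every vertex on a path of level below $l_0$ is within $r$ of a node of $N_{l_0}$, and only $O((R/r)^p)$ such nodes are needed. The terminals take two more balls. ☐

Consider a ball of radius $R$ in $X_m$, where $\lambda^{-m}\le r<R\le1$. If $[r,R]$ contains no power of $\lambda$, let $\lambda^{-j}$ be the least power exceeding $R$. The ball meets the copies of $O(1)$ edges of $X_j$, so Claim 9 covers it by $O(A(R/r))$ balls of radius $O(r)$.

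Otherwise let $\lambda^{-j_1}\ge\lambda^{-j_2}$ be the largest and smallest powers in $[r,R]$. By Claim 9 and bounded degree, after enlarging the constant in $A$:

- the ball meets the copies of at most $A(R\lambda^{j_1})$ edges of $X_{j_1}$;
- the graph $H$ has at most $A(\lambda)$ edges;
- the copy of an edge of $X_{j_2}$ is covered by $A(\lambda^{-j_2}/r)$ balls of radius $O(r)$.

So the ball is covered by $A(R\lambda^{j_1})\,A(\lambda)^{j_2-j_1}A(\lambda^{-j_2}/r)$ balls of radius $O(r)$.

Fix $\alpha>0$. We have $A(x)=O_\alpha(x^{p+\alpha})$, and $A(\lambda)\le\lambda^{p+\alpha}$ for all but finitely many $m$. Thus the number of balls is $O_\alpha((R/r)^{p+\alpha})$ in both cases. The remaining finitely many graphs, the constant in the radius, and radii outside $[\lambda^{-m},1]$ affect only the implied constant. Hence the family has Assouad dimension at most $p$.

### 5.3 Distortion Bound

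Let $f:V(X_m)\to\mathbb R^{2p+1}$ satisfy $d(u,v)/t\le\|f(u)-f(v)\|\le d(u,v)$. Let $S_j\in(0,1]$ be the maximum of $\lambda^j\|f(u)-f(v)\|$ over the edges of $X_j$. For some $j<m$ we have $S_{j+1}\le S_j+1/m$. Put $S=S_j$, and consider the copy of $H$ that replaces an edge attaining $S$.

After scaling the domain and range equally and applying a rigid motion, we obtain $F=(g,\varphi):V(H)\to\mathbb R\times\mathbb R^{2p}$ with $F(a)=(-Sm,0)$ and $F(a')=(Sm,0)$, such that
$$d_H(u,v)/t\le\|F(u)-F(v)\|\le\min\{1,\,S+1/m\}\cdot d_H(u,v).$$
For $v\in N_0$, the point $F(v)$ is within $Sm+1$ of both $F(a)$ and $F(a')$. Hence $|g(v)|\le1$.

Define a continuous map $\tilde\varphi:mZ\to\mathbb R^{2p}$ by letting $\tilde\varphi(z)$ be the average of the points $\varphi(v)$, $v\in N_0$, with weights proportional to $(2-\|z-v\|)_+$. If $v\in N_0$ is within distance 1 of $z$, then every other net point of positive weight is adjacent to $v$ in $H$. Therefore $\|\tilde\varphi(z)-\varphi(v)\|\le1$.

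By the van Kampen–Flores theorem there are $z,z'\in mZ$ with $\|z-z'\|\ge cm$ and $\tilde\varphi(z)=\tilde\varphi(z')$. Choose $v,v'\in N_0$ within distance 1 of them. Then
$$\|F(v)-F(v')\|\le|g(v)-g(v')|+\|\varphi(v)-\varphi(v')\|\le4 .$$
Since $\pi$ is 3-Lipschitz, $d_H(v,v')\ge(cm-2)/3$. Hence $t=\Omega(m)=\Omega(\log n/\log\log n)$, which proves Theorem 2.
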